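# Any Fraction Suffices: Closing the Optimality Gap of Submodel Federated Learning for Wide Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning (FL), each client receives only a submodel of the global network. Existing general guarantees stop at an optimality gap that further training cannot reduce. We show that this gap is not inherent for wide deep networks in the feature-learning scaling. Fix the depth, a spectral bound on the weights, an accuracy $\epsilon$ and any fraction $p>0$. For every sufficiently wide network with bounded smooth activations, clients that see only a random $p$-fraction of the neurons and input coordinates can find a point within $\epsilon$ of an $\epsilon$-stationary point of the full objective. The number of client contacts is independent of the width, and the data may be arbitrarily non-IID. The main tool is a general theorem on simulating spectrally bounded computations from random submatrices. Its constants are very large, and we prove that any method needs a number of contacts nearly exponential in $1/\epsilon$ and doubly exponential in the depth. For polynomial networks with bounded signals, we also give a complex-valued mask that is exactly unbiased in a single pass.

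## 1 Introduction

Federated learning trains one global model on data that stay with the clients [1]. Many devices cannot hold that model, and excluding them discards their data. Federated Dropout [2], HeteroFL [3] and FedRolex [4] therefore send each device a narrower subnetwork.

Zhou, Lan, Venkataramani and Ding [5] gave a general analysis of these methods. After $Q$ rounds, their bound on the squared gradient norm is $O(1/\sqrt Q)$ plus a gap proportional to $\delta^2\|\theta\|^2/\Gamma_{\min}$. Here $\delta^2$ is the relative pruning error, and $\Gamma_{\min}$ is the least number of clients covering a parameter. At the usual weight scale, removing a constant fraction of a network of width $M$ makes $\delta^2\|\theta\|^2$ of order $M$.

The gap reflects a real bias. Let $W$ be a Hadamard matrix with constant positive row sums, scaled to be orthogonal, and let $x=\mathbf 1$, so that $Wx=\mathbf 1$. Keep each input with probability $1/2$ and double the kept ones. Each preactivation is now approximately $\mathcal N(1,1)$, however wide the layer is. With the activation $\cos(a-1)-0.8$, the true output is $0.2$, while the masked output has mean about $-0.19$. Under a linear loss, the readout gradient has the wrong sign at every level of coverage.

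This leaves two questions. *Can clients that never see more than a small fraction of a deep network reach the stationary points of standard FL?* And *what does it cost?*

We answer the first question positively for every fixed fraction and depth, with a gap that vanishes as the width grows (Theorem 1). No client holds the full model, and we assume nothing about data heterogeneity, initialization or the smoothness constant of the objective. The result rests on a simulation theorem that is not tied to one architecture (Theorem 2). Under additional smoothness and moment assumptions, we obtain the $O(1/\sqrt Q)$ rate with an arbitrarily small gap, including for GELU and ReLU (Theorem 3). The cost is independent of the width, but it cannot be polynomial in $1/\epsilon$ (Theorem 4).

## 2 Background

**Standard federated learning.** Clients $1,\dots,N$ have data distributions $\mathcal D_n$ and weights $w_n\ge0$ summing to one. The objective is
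$$F(\theta)=\sum_{n=1}^N w_n\,\mathbb E_{(x,y)\sim\mathcal D_n}f(\theta;x,y).$$

**Deep networks.** Let $\theta=(W^1,\dots,W^D)$ consist of $M\times M$ matrices, and put
$$h^0=x,\qquad a^l=W^lh^{l-1},\qquad h^l=\sigma_l(a^l),\qquad f=\frac1M\sum_i h^D_i .$$
Activations act entrywise, and the last one is the loss: $\sigma_D=\ell(\cdot,y)$. The usual scalar-output network has $W^D=M^{-1/2}\mathbf 1v^\top$. Backpropagation reads
$$c^D=\mathbf 1,\qquad b^l=\sigma_l'(a^l)\odot c^l,\qquad c^{l-1}=(W^l)^\top b^l,\qquad \nabla_{W^l}f=\tfrac1M\,b^l(h^{l-1})^\top. \tag{1}$$
In the feature-learning scaling, the weights have operator norms of order one [6]. The natural size of both the loss and the gradient norm is then of order one.

## 3 Related Work

**Convergence of submodel training.** Besides its gap, the non-IID bound in [5] requires the clients covering each parameter to give a jointly unbiased gradient. Shulgin and Richtárik [7] show that independent subnetwork training has an irreducible bias on quadratics. Deng, Qiao and Mahdavi [8] prove convergence for a masked objective, with a residual error for the original one. Liao and Kyrillidis [9] reach a neighborhood of the optimum for shallow networks in the lazy regime.

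**Subsampling large networks.** Dropout can become equivalent to masking the gradient in large two-layer networks [10] and ResNets [11], in mean-field regimes where the masking noise averages out. Barron and Klusowski [12] subsample deep networks under $\ell_1$-type bounds. Manita et al. [13] express a network as a signed combination of expected masked subnetworks. In our setting, masking perturbs each neuron by a constant amount. We know of no earlier result that removes the resulting bias at every depth with width-independent variance.

**Debiasing and missing features.** Products of independent noisy copies are used for learning in [14], and precision limits for linear prediction from few features appear in [15]. The sample-split Taylor estimator in Lemma 1 is known in functional estimation [16]. Our contribution is to make it compose across layers. Imaginary noise for debiasing goes back to Stefanski [17]. Our lower bound combines Assouad's method with oscillating densities, as in deconvolution [18].

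## 4 Methodology

### 4.1 Problem Formulation for FL with Submodels

In one *contact*, the server draws client $n$ with probability $w_n$. It chooses $S\subset[M]$ with $|S|\le pM$ and sends the $S\times S$ block of each weight matrix. The client draws a fresh example and reads only $x_S$ and $y$. It returns either an update to those blocks or a scalar. Clients keep no state. If capacities differ, $p$ is the smallest one.

We describe computations by *formulas*, which are the tensor programs of [19] with arbitrary bounded matrices in place of random ones. Each index $i\in[M]$ carries a label $\chi_i$, such as $(x_i,y)$. A formula is a finite rooted tree. A node with children $P^1,\dots,P^k$, where $k\ge0$, has value $P\in\mathbb R^M$ given by
$$P_i=\phi\big(\chi_i,(A_1P^1)_i,\dots,(A_kP^k)_i\big),\qquad \|A_s\|_{\rm op}\le1. \tag{2}$$
Different nodes may use different functions and matrices. The formula is *regular* if each $\phi$ is bounded and is Lipschitz in its last $k$ arguments, uniformly in the label.

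### 4.2 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $|u|_M=\|u\|/\sqrt M$, and $\operatorname{clip}_R$ for entrywise truncation to $[-R,R]$. A *constant* may depend on the stated parameters and on the tree and regularity bounds of a formula. It never depends on $M$, $N$, the matrices or the data.

**Assumption 1 (Bounded weights).** The parameter domain $\Theta$ is nonempty, compact and convex, and $\|W^l\|_{\rm op}\le B$ on $\Theta$.

**Assumption 2 (Bounded smooth activations).** Each $\sigma_l$ is $C^2$, and $|x_i|,|\sigma_l|,|\sigma_l'|,|\sigma_l''|\le\beta$.

Assumption 2 covers tanh and sigmoid. A scalar output is then bounded, so the logistic and squared losses with bounded labels also qualify, after modification outside the output range.

A point is *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla F(\theta)+N_\Theta(\theta))\le\epsilon$, where $N_\Theta$ is the normal cone. At an interior point this means $\|\nabla F(\theta)\|\le\epsilon$.

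The remaining assumptions are used only in Theorem 3, where they replace the first two.

**Assumption 3 (Smoothness).** $F$ is bounded below and $L$-smooth on a convex set containing the iterates. Its gradient is the mean of (1), and the iterates satisfy $\|W^l\|_{\rm op}\le B$.

**Assumption 4 (Signal moments).** Each hidden activation is $C^1$ or ReLU, $\partial_a\ell(a,y)$ is continuous, and $\mathbb Ey^4\le H$. At each iterate, $\mathbb E\frac1M\sum_iu_i^4\le H$ for $u=h^{l-1},b^l$ and $1\le l\le D$. In ReLU layers, $\mathbb E\frac1M\#\{i:|a^l_i|\le t\}\le Ht$ for all $t>0$.

**Assumption 5 (Polynomial networks).** Each $\sigma_l$ is a polynomial whose degree and coefficients are bounded by $H$. At each iterate and example, $|x_i|,|a_i^l|,|c_i^l|\le H$.

### 4.3 Convergence Analysis

**Theorem 1.** *For all $D,B,\beta$ and $p,\epsilon\in(0,1)$, there are constants $M_0,Q_0,\tau_0>0$ with the following property. Under Assumptions 1–2 and for $M\ge M_0$, Algorithm 1 (Appendix A.4) makes at most $Q_0$ contacts, each with a uniformly random set $S$. With probability at least $1-\epsilon$, its output $\hat\theta$ satisfies, for some $\tau\in[\tau_0,\epsilon]$,*
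$$F(\theta)\ge F(\hat\theta)-\epsilon\tau/2\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta-\hat\theta\|\le\tau. \tag{3}$$
*In particular, $\hat\theta$ is within distance $\epsilon$ of an $\epsilon$-stationary point of $F$.*

**Theorem 2.** *For every regular formula $P$ and all $p,\eta\in(0,1)$, there are a constant $K$ and a random pair $(S,Z)$ such that:*

1. *$S$ contains each index independently with a common probability at most $p$, and its law does not depend on the matrices or labels.*
2. *$Z\in[-K,K]^M$ vanishes outside $S$. It is computed from the labels in $S$ and the $S\times S$ blocks, using at most $K$ matrix–vector products.*
3. *$|\mathbb EZ-P|_M\le\eta$ for every width and every choice of matrices and labels.*

Now let the server run $\theta_{q+1}=\theta_q-\gamma\hat G_q$, where $\hat G_q$ averages the updates of $J$ independent contacts. If weights are tied, gradients and updates are projected onto the corresponding subspace. Put $\Delta=F(\theta_0)-\inf F$.

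**Theorem 3.** *Fix the activations, the loss, $D,B,H$ and $p\in(0,1)$, and let Assumption 3 hold. In each case below, there are a client routine and a constant $V$ such that $\gamma=\min\{1/L,\sqrt{2J\Delta/(LVQ)}\}$ gives*
$$\frac1Q\sum_{q<Q}\mathbb E\|\nabla F(\theta_q)\|^2\le\frac{2L\Delta}{Q}+\sqrt{\frac{8L\Delta V}{JQ}}+\eta^2 .$$

*(a) Under Assumption 4, this holds for any $\eta>0$, with $V=V(\eta)$, once $M\ge M_0(\eta)$.*

*(b) Under Assumption 5, this holds with $\eta=0$ at every width. Here the submodel keeps each neuron independently with probability $p$, and the client makes one forward and backward pass in complex arithmetic.*

**Theorem 4.** *There are absolute constants $c,\epsilon_0,\beta_0,M_1>0$ with the following property. Let $p\le1/2$, $M\ge M_1$, $B=1$ and $\beta=\beta_0$. Suppose an algorithm chooses each $S$ from its past observations and sees all of $(x_S,y)$. Suppose that, on every instance satisfying Assumptions 1–2, it finds a point within $\epsilon$ of an $\epsilon$-stationary point with probability at least $3/4$. Then, even for IID clients, it needs at least*

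- *$\exp\!\big(c/(\epsilon\log(1/\epsilon))\big)$ contacts when $D=2$ and $\epsilon$ is small;*
- *$\exp(c\,9^D/D)$ contacts when $\epsilon=\epsilon_0$ and $D$ is large.*

**Proof outline.** To debias one neuron, we expand its activation around a rough estimate of its input, called the *pilot*. We estimate each Taylor term by a product of independent estimates, called *probes*.

Call $\Phi(\chi,\cdot):\mathbb R^d\to\mathbb R$ *tame* if $|\partial^\alpha\Phi|\le C^{|\alpha|+1}$ for all multi-indices $\alpha$ and labels $\chi$, with a constant $C\ge1$. We apply $\Phi$ row by row to $M\times d$ arrays and suppress the labels.

Let $g,g'$ be independent standard Gaussian arrays, and let $\mathbb E'$ average over $g'$. A *$\lambda$-estimate* of $a(g)\in\mathbb R^{M\times d}$ is a $\lambda$-Lipschitz map $u(g,g')$ with $\mathbb E'u=a$. Estimates are *independent* if they use disjoint parts of $g'$. A random vector $Y$ *$\eta$-reproduces* $\Phi(a)$ if the map $g\mapsto\mathbb E'Y-\Phi(a)$ is $\eta$-Lipschitz and has entries bounded by $\eta$.

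**Lemma 1.** *Let $\Phi$ be tame and $\eta>0$.*

*(i) For every $\lambda$ there is a constant $r$ such that, for every $\lambda'$, there is a tame $\Phi'$ with the following property. If $\pi$ is a $\lambda$-estimate of $a$ and $u^1,\dots,u^r$ are $\lambda'$-estimates of $a$, all independent, then $\Phi'(\pi,u^1,\dots,u^r)$ $\eta$-reproduces $\Phi(a)$.*

*(ii) For every $\lambda'$ there is a constant $r$ such that $\Phi(\bar u)$ $\eta$-reproduces $\Phi(a)$ whenever $\bar u$ averages $r$ independent $\lambda'$-estimates of $a$.*

In part (i), $r$ does not depend on $\lambda'$. This matters because the $r$ probes must share the client's capacity, so their noise grows quickly with $r$. The pilot must be less noisy, yet have exactly the same mean. A small average mismatch could concentrate on a few neurons, where the Taylor polynomial would explode.

We obtain exact agreement by making the pilot a conditional expectation of a probe. The next lemma supplies a whole sequence of such conditional expectations, which lets the induction over layers close.

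**Lemma 2.** *Let $P$ be a regular formula, $n\ge1$ and $\eta,p_1,\dots,p_n\in(0,1)$. There is a regular formula $Z$ on the same matrices, whose label at $i$ consists of $\chi_i$ and independent standard Gaussian vectors $g_{1,i},\dots,g_{n+1,i}$, such that:*

- **(L1)** *For each $t\le n$, there is a set $U_t$ of Gaussian measure at most $p_t$ such that every node of $Z$ vanishes at every $i$ with $g_{t,i}\notin U_t$.*
- **(L2)** *For each $t\le n+1$, the map $\mathbb E[Z\mid g_1,\dots,g_t]$ is $\Lambda_t$-Lipschitz in $(g_1,\dots,g_t)$. The constant $\Lambda_t$ does not depend on $p_{t+1},\dots,p_n$.*
- **(L3)** *$|\mathbb EZ-P|_M\le\eta$.*

*The tree, the node functions and the sets $U_t$ do not depend on $M$, the matrices or the values of the labels. The size and regularity bounds of $Z$ are constants.*

The case $n=1$ gives Theorem 2. Theorem 1 needs one more step, because backward signals can concentrate on a few neurons and $F$ need not be smooth uniformly in $M$.

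For $\kappa=(\kappa_1,\dots,\kappa_D)$, run (1) with $b^l=\sigma_l'(a^l)\odot\operatorname{clip}_{\kappa_l}(c^l)$. Let $G_\kappa(\theta)$ be the mean of the resulting gradient over clients and examples. Under Assumptions 1–2, all the $h^l$ and the clipped $b^l$ are regular formulas.

**Lemma 3.** *Under Assumptions 1–2, there is a finite list $\mathcal L$ of pairs $(\kappa,\tau)$ with $0<\tau\le\epsilon$, depending only on $D,B,\beta,\epsilon$. For every $\theta\in\Theta$, some pair in $\mathcal L$ satisfies*
$$|F(\theta')-F(\theta)-\langle G_\kappa(\theta),\theta'-\theta\rangle|\le\epsilon\tau/16$$
*for all $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\tau$.*

The server tries every pair in the list. Full proofs are in the Appendix.

## 5 Interpreting and Applying the Results

**Discussion on reduction noise and coverage.** In [5], the reduction noise determines the final error. Here it determines the number of contacts and the minimum width. Coverage within a round is not required: a single contact per round, which gives $\Gamma_{\min}=0$, is allowed.

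**Discussion on non-IID data.** Theorem 2 holds separately for every example. Data held only by the weakest clients therefore enter the objective with their intended weight. The result does not rely on streaming the model or uploading the input, since most coordinates of each example are never read.

**Applying the results to other architectures and local steps.** In (2), a skip connection is an identity matrix, and an average over neurons is a product with $\mathbf 1\mathbf 1^\top/M$. A local SGD step also stays within this language, because
$$\big(W-\tfrac\gamma Mbh^\top\big)u=Wu-\gamma\,b\odot\tfrac{\mathbf 1\mathbf 1^\top}{M}(h\odot u).$$
For fixed $T$, the $T$-step FedAvg update of the full model is thus a finite sum of outer products of formulas. The proof of Theorem 3(a) estimates it with arbitrarily small bias, provided the node functions are continuous and the labels and node values have bounded fourth moments.

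**Limitations.** The general construction is a possibility result. Its constants are iterated exponentials, and Theorem 4 does not match them. It reduces the number of weights a client stores and exchanges, but it makes very many passes through them. Only Theorem 3(b) also saves arithmetic. Theorem 3 makes assumptions along the trajectory, and Theorem 4 relies on the input being masked. We report no experiments.

## 6 Conclusion

For wide deep networks, every fixed submodel fraction suffices to approach the stationary points of standard FL. The cost is independent of the width and of data heterogeneity, although it must grow quickly with accuracy and depth. Its exact growth remains open, as does the range of networks for which a single pass is enough.

## Appendix A. Proof of Theorems

### A.1 Standard facts

**(F1)** A centered $\lambda$-Lipschitz real function of a standard Gaussian vector has $L^j$ norm at most $2\lambda\sqrt j$ for $j\ge2$. This follows by integrating the Gaussian concentration inequality [20].

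**(F2)** For an absolute $c>0$ and all large $M$, there is a subspace of $\mathbb R^M$ of dimension at least $cM$ on which $\|v\|_1\ge\frac34\sqrt M\|v\|$. This is the Dvoretzky–Milman theorem for $\ell_1^M$ [21], since $3/4<\sqrt{2/\pi}$.

### A.2 Proof of Lemma 1

**Claim.** Let $Y(g,g')$ be an array with rows $Y_1,\dots,Y_M$ that is $\lambda$-Lipschitz in $g$. Let $R_i$ be $C^1$ functions such that $R_i(Y_i)$ is integrable and $\mathbb E'\|\nabla R_i(Y_i)\|^2\le\nu^2$ for all $i$ and $g$. Then $g\mapsto(\mathbb E'R_i(Y_i))_i$ is $\nu\lambda$-Lipschitz.

To prove this, fix a unit vector $v$ and move $g$ along a segment at unit speed. By Cauchy–Schwarz, almost everywhere on the segment,
$$\Big|\frac{d}{ds}\sum_iv_iR_i(Y_i)\Big|\le\lambda\Big(\sum_iv_i^2\|\nabla R_i(Y_i)\|^2\Big)^{1/2}.$$
The right side has $\mathbb E'$ at most $\lambda\nu$. Integrating along the segment and maximizing over $v$ proves the claim.

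**Part (i).** Work in one row, and define
$$T(\pi,u^1,\dots,u^r)=\sum_{j=0}^r\frac1{j!}\nabla^j\Phi(\pi)[u^1-\pi,\dots,u^j-\pi].$$
By independence and multilinearity, $\mathbb E[T\mid g,\pi]=\Phi(a)+R(\pi,a)$, where
$$R(\pi,a)=\sum_{j=0}^r\frac1{j!}\nabla^j\Phi(\pi)[a-\pi]^j-\Phi(a).$$
The derivative in $\pi$ telescopes, and the derivative in $a$ is again a Taylor remainder:
$$\partial_{\pi_k}R=\frac{\nabla^r\partial_k\Phi(\pi)[a-\pi]^r}{r!},\qquad \partial_{a_k}R=\sum_{j<r}\frac{\nabla^j\partial_k\Phi(\pi)[a-\pi]^j}{j!}-\partial_k\Phi(a).$$
Put $s=\|a-\pi\|_1$. Tameness gives $|R|\le C^{r+2}s^{r+1}/(r+1)!$, and it bounds each first partial derivative by $C^{r+2}s^r/r!$.

By (F1), $(\mathbb E's^{2j})^{1/2}\le(2d\lambda\sqrt{2j})^j$. The factorial dominates, so $R$ and $\nabla R$ tend to zero in $L^2(g')$ as $r\to\infty$, uniformly in the row and in $g$. The array $(\pi,a)$ is $2\lambda$-Lipschitz, since $a=\mathbb E'\pi$. By the claim, we can choose $r=r(C,d,\lambda,\eta)$ so that $T$ $(\eta/2)$-reproduces $\Phi(a)$.

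Obtain $\Phi'$ from $T$ by replacing each entry $w$ of each $u^j-\pi$ with $\Omega\sin(w/\Omega)$, where $\Omega\ge1$. Then $\Phi'$ is a finite sum of products of derivatives of $\Phi$ and sines of linear forms. It is tame by the Leibniz rule. We have
$$|\Omega\sin(w/\Omega)|\le|w|,\qquad|\Omega\sin(w/\Omega)-w|\le|w|^3/\Omega^2,\qquad|\cos(w/\Omega)-1|\le w^2/\Omega^2.$$
Hence $\Phi'-T$ and its gradient are bounded by
$$C'\Omega^{-2}\Big(1+\sum_j\|u^j-\pi\|_1\Big)^{r+2},$$
with $C'$ independent of $\Omega$. Given $g$, the entries of $u^j-\pi$ are centered and $(\lambda+\lambda')$-Lipschitz. By (F1), this bound is $O(\Omega^{-2})$ in $L^2(g')$. For large $\Omega$, the claim shows that $\mathbb E'(\Phi'-T)$ has entries and Lipschitz constant at most $\eta/2$.

**Part (ii).** Put $R(u,a)=\Phi(u)-\Phi(a)-\nabla\Phi(a)\cdot(u-a)$. Then $\mathbb E'\Phi(\bar u)-\Phi(a)=\mathbb E'R(\bar u,a)$. We have $|R|\le C^3\|u-a\|_1^2$, and each first partial derivative is at most $C^3\|u-a\|_1$ in absolute value. In every row, $\mathbb E'\|\bar u-a\|_1^2\le8d^2\lambda'^2/r$. The array $(\bar u,a)$ is $2\lambda'$-Lipschitz, so the claim gives the result for large $r$. ∎

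### A.3 Proofs of Lemma 2 and Theorem 2

For $\rho\in(0,1)$, fix a bounded Lipschitz *gate* $\mu_\rho:\mathbb R\to[0,\infty)$ with Gaussian mean one and support of Gaussian measure at most $\rho$.

We induct on the height of $P$, for all $n$ and $\eta$ at once. For a leaf, take $Z_i=\phi(\chi_i)\prod_{t\le n}\mu_{p_t}(g_{t,i})$.

Now let $P$ be as in (2) with $k\ge1$. We apply the induction hypothesis to each child with length $2n$, accuracy $\eta/(3k\max\{1,\operatorname{Lip}\phi\})$ and fractions $\rho_1,\dots,\rho_{2n}$ to be chosen. Call the resulting formulas $Z^1,\dots,Z^k$. Let $\lambda_j$ be the largest of their constants in (L2) at level $j$. It is known once $\rho_1,\dots,\rho_j$ are fixed. The choices below use only these constants, so all the $\rho_j$ can be fixed before the $Z^s$ are formed.

A *prefix of length $j$* consists of a child index $s$ and values for the first $j$ Gaussian blocks of $Z^s$. Its *value* is
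$$A_s\,\mathbb E[Z^s\mid\text{those blocks}]\in\mathbb R^M.$$
For $j\ge1$, the value is $\lambda_j$-Lipschitz in the blocks. Extending a prefix by fresh Gaussian blocks preserves its value in expectation.

We build lists of prefixes, whose values form the columns of arrays $a_{(t)}$, together with tame functions $\Phi_t$. Every use of Lemma 1 has accuracy $\eta'=\eta/(3(n+1))$.

**Stage 0.** The list consists of the $k$ empty prefixes. Let $\psi$ be a real Schwartz function on $\mathbb R^k$ with integral one and compactly supported Fourier transform. Let $\Phi_0$ be the convolution of $\phi(\chi,\cdot)$ with $\omega^k\psi(\omega\,\cdot)$. For a large constant $\omega$, we have $|\Phi_0-\phi|\le\eta/3$. Bernstein's inequality for bounded band-limited functions shows that $\Phi_0$ is tame.

**Stage $t=1,\dots,n$.** The old list has $d$ prefixes, each of length at most $2t-2$.

1. Set $\rho_{2t-1}=p_t/(3d)$. Extend each old prefix to length $2t-1$. The values form a $\sqrt d\,\lambda_{2t-1}$-estimate $\pi$ of $a_{(t-1)}$.
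2. Take $r$ from Lemma 1(i) for $\Phi_{t-1}$ and this pilot. Set $\rho_{2t}=p_t/(3dr)$.
3. Extend each *old* prefix to length $2t$, independently $r$ times. The values form $\sqrt d\,\lambda_{2t}$-estimates $u^1,\dots,u^r$ of $a_{(t-1)}$.
4. The new list consists of these $d(r+1)$ extensions. Put $a_{(t)}=(\pi,u^1,\dots,u^r)$, and let $\Phi_t$ be the function given by Lemma 1(i).

**Stage $n+1$.** Extend each prefix to the full length $2n+1$, independently as many times as Lemma 1(ii) requires. Let $\Phi_{n+1}$ be $\Phi_n$ applied to the averages.

Let $g_t$ collect the Gaussians drawn in stage $t$. For $t\le n$, add one further Gaussian $g^*_{t,i}$ per index. Define
$$Z_i=\Phi_{n+1}\big(\chi_i,a_{(n+1),i}\big)\prod_{t\le n}\mu_{p_t/3}(g^*_{t,i}).$$
The value of a full-length prefix is $A_s$ times a copy of $Z^s$, with no conditional expectation left. Thus $Z$ is a regular formula of constant size.

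**Verification of (L1).** Let $U_t$ be the event, at one index, that the new gate of stage $t$ is nonzero or that the last block of some stage-$t$ extension lies in the corresponding set of its child. Its probability is at most
$$p_t/3+d\rho_{2t-1}+dr\rho_{2t}=p_t.$$
Outside $U_t$, the root vanishes because of its gate. Every full-length prefix continues one stage-$t$ extension, so all nodes of its copy of $Z^s$ vanish by induction.

**Verification of (L2).** For $1\le j\le n+1$, put
$$e_j=\mathbb E[\Phi_j(a_{(j)})\mid g_1,\dots,g_{j-1}]-\Phi_{j-1}(a_{(j-1)}).$$
By Lemma 1, $e_j$ has entries and Lipschitz constant at most $\eta'$. The tower property gives
$$\mathbb E[\Phi_{n+1}(a_{(n+1)})\mid g_1,\dots,g_t]=\Phi_t(a_{(t)})+\sum_{j>t}\mathbb E[e_j\mid g_1,\dots,g_t]. \tag{4}$$
The sum has entries and Lipschitz constant at most $\eta/3$. The first term has entries and Lipschitz constant bounded by quantities fixed by the end of stage $t$, which do not involve $p_{t+1},\dots,p_n$.

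The later gates are independent of everything else and have mean one. So $\mathbb E[Z\mid g_1,\dots,g_t]$ equals (4) multiplied entrywise by the gates of the stages up to $t$. An entrywise product of Lipschitz maps with bounded entries is Lipschitz, which proves (L2).

**Verification of (L3).** By (4) with $t=0$, $\mathbb EZ$ is entrywise within $\eta/3$ of $\Phi_0(a_{(0)})$. It is therefore within $2\eta/3$ of $\phi(a_{(0)})$. Finally,
$$|\phi(a_{(0)})-P|_M\le\operatorname{Lip}(\phi)\sum_s|\mathbb EZ^s-P^s|_M\le\eta/3 .$$
This proves Lemma 2.

For Theorem 2, take $n=1$, $p_1=p$ and $S=\{i:g_{1,i}\in U_1\}$. Every node of $Z$ vanishes outside $S$, so only the labels in $S$ and the $S\times S$ blocks are used. ∎

**The client routine.** Suppose the $b^l$ and $h^{l-1}$ are regular formulas. Apply Theorem 2 independently to each of them with fraction $p/(4D)$, and return
$$\big(\tfrac1MZ_{b^l}Z_{h^{l-1}}^\top\big)_{l\le D}.$$
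Since $\|\frac1Muw^\top\|=|u|_M|w|_M$, this update has norm at most $\sqrt DK^2$. By independence, its bias for each example is $O(\eta)$, with an implied constant independent of $K$.

The union $S'$ of the sets used contains each index independently with probability at most $p/2$. By the Chernoff bound, $|S'|>pM$ has probability at most $e^{-pM/6}$. In that event return zero, which adds at most $\sqrt DK^2e^{-pM/6}$ to the bias. Otherwise, pad $S'$ at random to a set $S$ of size $\lfloor pM\rfloor$. By symmetry, $S$ is uniform. So the server may draw $S$ first, and the client may draw the rest from its conditional law.

We have obtained a bounded estimator whose bias is as small as desired once $M$ exceeds a constant. The same construction, applied to $h^D$ and averaged over indices, estimates $F(\theta)$.

### A.4 Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Write $(u,w)=\mathbb E\frac1M\sum_iu_iw_i$ and $[u]=(u,u)^{1/2}$, with the expectation over clients and examples. Below, $C$ depends only on $D,B,\beta$. For any clipping levels, $[b^l],[c^l]\le C$.

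Fix $\eta\in(0,\epsilon)$ and $m=\lceil\eta^{-2}\rceil$. Start from the interval $I_{D+1}=[0,2m^D]$, and proceed for $l=D,\dots,1$. The signal $c^l$ is determined by the levels already chosen. Split $I_{l+1}$ into $m$ equal intervals. By pigeonhole, one of them, $I_l=[k_l,k_l']$, satisfies
$$\big[c^l\odot\mathbf 1\{\eta^{-k_l}<|c^l|\le\eta^{-k_l'}\}\big]\le C\eta. \tag{5}$$
Set $\kappa_l=\eta^{-k_l}$. The last interval $I_1$ has length two, and we set $\tau=\eta^{k_1+1}$. Since the intervals are nested,
$$\kappa_l\tau\le\eta,\qquad\eta^{k_l'}\le\eta\tau\qquad\text{for all }l.$$
Let $\mathcal L$ contain the finitely many pairs this procedure can produce.

Let $\|\theta'-\theta\|\le\tau$, and let $\delta$ denote the change of a quantity from $\theta$ to $\theta'$. Induction on $l$ gives $[\delta a^l],[\delta h^l]\le C\tau$. With $\bar c^l=\operatorname{clip}_{\kappa_l}(c^l)$,
$$(c^l,\delta h^l)-(b^l,\delta a^l)=\big(\bar c^l,\ \delta h^l-\sigma_l'(a^l)\odot\delta a^l\big)+(c^l-\bar c^l,\ \delta h^l).$$
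We bound the right side in absolute value in three pieces:

- The first term is at most $\kappa_l\beta[\delta a^l]^2\le C\eta\tau$.
- In the second term, entries in the window (5) contribute at most $C\eta[\delta h^l]\le C\eta\tau$.
- Entries above the window have $|c_i^l|\le\eta^{k_l'}|c_i^l|^2$ and $|\delta h_i^l|\le2\beta$. They contribute at most $C\eta^{k_l'}\le C\eta\tau$.

Now substitute $\delta a^l=\delta W^lh^{l-1}+W^l\delta h^{l-1}+\delta W^l\delta h^{l-1}$. The last summand contributes at most $C\tau^2\le C\eta\tau$, so
$$(c^l,\delta h^l)=(b^l,\delta W^lh^{l-1})+(c^{l-1},\delta h^{l-1})+O(\eta\tau).$$
We have $\delta F=(c^D,\delta h^D)$ and $\delta h^0=0$. Summing over $l$ gives $\delta F=\langle G_\kappa,\theta'-\theta\rangle+O(\eta\tau)$. A small enough $\eta$ proves the lemma. ∎

> **Algorithm 1.** Let $\tau_0$ be the least radius in $\mathcal L$. Start at any $\theta\in\Theta$, and repeat at most $\lceil16\beta/(\epsilon\tau_0)\rceil+1$ times.
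>
> 1. For each $(\kappa,\tau)\in\mathcal L$, obtain an estimate $\hat G_\kappa$ of $G_\kappa(\theta)$ to accuracy $\epsilon/32$.
> 2. Let $\theta_{\kappa,\tau}$ minimize $\langle\hat G_\kappa,\cdot\rangle$ over the points of $\Theta$ within distance $\tau$ of $\theta$.
> 3. Estimate $F(\theta)-F(\theta_{\kappa,\tau})$ to accuracy $\epsilon\tau/16$.
> 4. If some estimated decrease exceeds $3\epsilon\tau/16$, move to that candidate. Otherwise stop.
>
> Output the final point $\hat\theta$.

**Proof of Theorem 1.** Each estimate averages independent runs of the client routine, with bias at most half the required accuracy. The number of estimates and the second moments are bounded by constants. By Chebyshev's inequality and a union bound, a constant number $Q_0$ of contacts makes all estimates accurate with probability at least $1-\epsilon$. Assume this event.

Each move lowers $F$ by more than $\epsilon\tau_0/8$. Since $|F|\le\beta$, the algorithm stops in step 4. Take the pair $(\kappa,\tau)$ that Lemma 3 gives at $\hat\theta$. The stopping rule implies
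$$F(\theta_{\kappa,\tau})\ge F(\hat\theta)-\epsilon\tau/4.$$
For any $\theta\in\Theta$ within distance $\tau$ of $\hat\theta$, Lemma 3 and the choice of the candidate give
$$F(\theta)\ge F(\theta_{\kappa,\tau})-2\cdot\frac{\epsilon\tau}{16}-2\tau\cdot\frac{\epsilon}{32}.$$
Together these prove (3).

As in Ekeland's principle, let $\theta^\dagger$ minimize $F(\theta)+\epsilon\|\theta-\hat\theta\|$ over the same set. By (3), $\|\theta^\dagger-\hat\theta\|\le\tau/2$, so the ball constraint is inactive. The first-order condition shows that $\theta^\dagger$ is $\epsilon$-stationary. ∎

### A.5 Proof of Theorem 3

Suppose each client update has bias at most $\eta$ and second moment at most $V$. For $\gamma\le1/L$, the descent inequality gives
$$\mathbb EF(\theta_{q+1})\le\mathbb EF(\theta_q)-\frac\gamma2\mathbb E\|\nabla F(\theta_q)\|^2+\frac\gamma2\eta^2+\frac{L\gamma^2V}{2J}.$$
Summing over $q$ and inserting $\gamma$ yields the stated bound. It remains to construct the updates.

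**Part (a).** Consider a formula whose labels and node values have fourth moments at most $H$, over a random example and a uniform index. We show by induction that, for each $\nu>0$, one regular formula $\tilde P$ satisfies $[\tilde P-P]\le\nu$ on all such instances.

Put $R=4\sqrt H/\nu$, so that $[P-\operatorname{clip}_RP]\le\nu/4$. The arguments of the root function $\phi$ have bounded second moments, since $[A_sP^s]\le[P^s]$. They therefore lie in a fixed compact cube with probability at least $1-(\nu/8R)^2$. For a ReLU derivative, we enlarge the cube and remove a thin open slab around the discontinuity, which Assumption 4 permits.

On this compact set $\phi$ is continuous. Choose a Lipschitz $\tilde\phi$ that is bounded by $R$ and within $\nu/4$ of $\operatorname{clip}_R\phi$ on the set. At the true arguments, its total error is at most $3\nu/4$. By induction, approximate the children accurately enough to add at most $\nu/4$.

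Apply this to $b^l$ and $h^{l-1}$. By Cauchy–Schwarz, the mean gradient changes by $O(\nu)$. The client routine for the resulting regular formulas has the required bias and second moment.

**Part (b).** Put $R=1+2/p$. Let $z=0$ with probability $1-p$. Otherwise let $z=Re^{\mathrm i\vartheta}$, where $\vartheta$ has density
$$\frac1{2\pi}\Big(1+\frac2p\sum_{j\ge1}R^{-j}\cos j\vartheta\Big).$$
This density is nonnegative because $\frac2p\sum_{j\ge1}R^{-j}=1$. Direct integration gives $\mathbb Ez^j=1$ for every $j\ge1$.

Give every neuron and input coordinate an independent copy of $z$, and multiply its output by that copy. Backpropagation then uses only the kept neurons and produces $\frac1M\hat b^l(\hat h^{l-1})^\top$. Each entry is a polynomial in the masks, and each monomial has mean one. The mean is therefore the value at $z=\mathbf 1$, which is the full gradient. The client returns the real part.

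To bound the second moment, let $\zeta$ be the vector of all masks minus one. Call a vector polynomial $\sum_jT_j\zeta^{\otimes j}$ *controlled* if its degree, $\|T_0\|_\infty$ and the norms $\|T_j\|_{\rm op}$ for $j\ge1$ are bounded by constants. The masks are controlled, and so are sums of controlled polynomials.

Entrywise products are controlled as well. Indeed,
$$T_j\zeta^{\otimes j}\odot T_k'\zeta^{\otimes k}=\Pi(T_j\otimes T_k')\zeta^{\otimes(j+k)},$$
where the restriction $\Pi$ to the diagonal is a contraction. A constant term acts as a bounded diagonal matrix.

Multiplication by a weight matrix or its transpose increases the operator norms by a factor of at most $B$. The new constant term is $a^l$ or $c^l$, which is bounded by Assumption 5. Hence $\hat b^l$, $\hat h^l$ and their entrywise squares are controlled.

Finally, $\mathbb E(z-1)^j=0$ for every $j\ge1$. So two monomials in $\zeta$ are orthogonal in $L^2$ unless they involve the same set of variables. The Gram matrix of the entries of $\zeta^{\otimes j}$ thus has at most $j^j$ nonzero entries per row, each of modulus at most $(R+1)^{2j}$. It follows that
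$$\mathbb E|(T_j\zeta^{\otimes j})_i|^2\le j^j(R+1)^{2j}\|T_j\|_{\rm op}^2.$$
All entries of $\hat b^l$ and $\hat h^l$ therefore have bounded fourth moments. By Cauchy–Schwarz, $\mathbb E\|\frac1M\hat b^l(\hat h^{l-1})^\top\|^2$ is bounded by a constant. ∎

### A.6 Proof of Theorem 4

**A hidden subspace.** Let the rows of $A\in\mathbb R^{m\times M}$ be an orthonormal basis of the subspace in (F2), so that $m\ge cM$. Put $\lambda=1/25$. For $v$ in the subspace and $|S|\le M/2$,
$$\|v_{S^c}\|\ge\frac{\|v\|_1-\|v_S\|_1}{\sqrt M}\ge\Big(\frac34-\frac1{\sqrt2}\Big)\|v\|\ge\lambda\|v\|.$$
Hence the column submatrix $A_S$ satisfies $\|A_S\|_{\rm op}^2\le1-\lambda^2$.

**The data.** Let $s\in\{\pm1\}^m$ be uniform, and let $\omega$ be large. Given $s$, draw independent $u_i$ with densities $\varphi(u)(1+s_i\sin\omega u)$, where $\varphi$ is the standard normal density. With $g$ standard Gaussian, put
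$$X=A^\top u+(I-A^\top A)g,\qquad x=\operatorname{clip}_R(X)/R,\qquad R=C\sqrt{\log\omega}.$$
All clients have this distribution, and the label is constant.

We have $|\mathbb EX|_M\le\omega e^{-\omega^2/2}$. Each entry of $X-\mathbb EX$ is sub-Gaussian with an absolute constant, since the $u_i$ have densities at most $2\varphi$. For a large absolute $C$, it follows that $\mathbb E|X-Rx|_M\le\omega^{-2}$.

**What the contacts reveal.** The matrix $I-(1+\lambda^2)A_S^\top A_S$ is positive semidefinite. So $X_S$ has the law of $A_S^\top(u+\lambda g')$ plus an independent Gaussian, where $g'$ is standard Gaussian. Whichever $S$ is chosen, the contact can thus be simulated from $u+\lambda g'$.

The density of $u_i+\lambda g_i'$ relative to $\mathcal N(0,1+\lambda^2)$ is $1+s_i\psi$. Here $\psi$ is the mean of $\sin\omega u$ under a normal law of variance $\lambda^2/(1+\lambda^2)$. Hence $|\psi|\le\nu:=e^{-\lambda^2\omega^2/4}$.

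Let $\bar s$ be the posterior mean of $s$ after $n$ such observations. The coordinates are independent, and $\mathbb E|\bar s_i|$ equals the total variation distance between the two laws for coordinate $i$. This distance is at most $n\nu$. Every estimate $\hat v\in\mathbb R^M$ in the unit ball therefore satisfies
$$\mathbb E\langle\hat v,s\rangle/\sqrt m\le\big(\mathbb E\|\bar s\|^2/m\big)^{1/2}\le\sqrt{n\nu}, \tag{6}$$
where $s$ is padded with zeros.

**The network.** Fix $W^1$ to be $A$ padded with zero rows. We arrange $h^{D-1}=\alpha\sin(R\omega W^1x)$ in one of two ways.

- For $D=2$, take $\sigma_1(a)=\alpha\sin(R\omega a)$ with $\alpha=(R\omega)^{-2}$.
- For large $D$, take $\alpha=1$, $\sigma_1=\sin$ and $\omega$ such that $R\omega=3^{D-2}$. For $2\le l\le D-1$, fix $W^l=I$ and let $\sigma_l(a)=3a-4a^3$ on $[-1,1]$. Each such layer triples the frequency.

The only free parameter is $v$ in $W^D=M^{-1/2}\mathbf 1v^\top$, with $\|v\|\le1$. Thus $\Theta$ is isometric to the unit ball. The loss is $-a$ on $[-1,1]$. All these functions extend to $\mathbb R$ so as to satisfy Assumption 2 with an absolute $\beta_0$.

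Given $s$, we have $F=-\langle v,\bar h\rangle$ with $\bar h=M^{-1/2}\mathbb Eh^{D-1}$. Note that $AX=u$ and $\mathbb E\sin\omega u_i=\mu s_i$, where $\mu=(1-e^{-2\omega^2})/2$. The clipping bound gives
$$\|\bar h-\alpha\mu M^{-1/2}s\|\le\alpha/\omega.$$
For large $\omega$, it follows that $\|\bar h\|\ge c'\alpha$ for an absolute $c'\in(0,1]$, and that $\bar h/\|\bar h\|$ is within $0.01$ of $s/\sqrt m$.

**The contact bound.** Set $\epsilon=c'\alpha/100$. Every $\epsilon$-stationary point is a unit vector within $0.02$ of $\bar h/\|\bar h\|$. After projecting the output onto the ball, success implies $\langle\hat v,s\rangle/\sqrt m\ge0.9$. Success probability $3/4$ and (6) then give
$$\sqrt{n\nu}\ge\tfrac34\cdot0.9-\tfrac14,\qquad\text{so}\qquad n\ge\tfrac16e^{\lambda^2\omega^2/4}.$$
For $D=2$, $\omega^2$ is of order $1/(\epsilon\log(1/\epsilon))$. In the deep construction, $\epsilon=\epsilon_0:=c'/100$ and $\omega^2$ is of order $9^D/D$. ∎
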